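\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Equilibrium payoffs in finite games: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lehrer, Solan and Viossat proved that two sets $U,P\subset\R^2$ are the sets of Nash and of correlated equilibrium payoffs of some bimatrix game if and only if $U$ is a nonempty finite union of rectangles and $P$ is a polytope containing $U$. We give a short proof, in which the game is defined by one formula and analyzed through one inequality. The same inequality allows the coarse correlated equilibrium payoffs to be prescribed as well, and yields their results on $n$-player games and on robustness.
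\end{abstract}

\section{Introduction}

The Nash equilibrium payoffs of a bimatrix game form a nonempty finite union of rectangles, and its correlated equilibrium payoffs form a polytope containing this union. Lehrer, Solan and Viossat (2009, 2011), henceforth LSV, showed that there is no other restriction.\footnote{Statement numbers and descriptions of their proofs refer to the 2009 version.} They first realize the rectangles in a game that they solve by a dominance argument. They then add the vertices of the polytope one at a time. To determine the correlated equilibria of each enlarged game, they close a cycle of six inequalities and then eliminate the remaining cells.

We replace these stages by one observation. Suppose that, apart from payoff terms that do not affect incentives, each player has a strategy that always pays $0$, while the two payoffs never sum to more than $0$. Then every correlated equilibrium gives $0$ to both players and uses only cells where the sum is $0$. We choose these cells, and the neglected terms then produce the payoffs we want. There is no induction, and no need to determine the correlated equilibria themselves.

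The building blocks are those of LSV: a $2\times2$ block for each rectangle, in which each player controls the other's payoff; a cyclic $3\times3$ block for each vertex, of a kind that goes back to Moulin and Vial (1978); and an outside option. Adding incentive constraints to rule out cells is the idea behind the dual vectors of Nau and McCardle (1990) and Myerson (1997). Our contribution is to arrange the blocks so that a single such addition controls all equilibria at once. The only equilibrium theorem we use is the existence theorem of Nash (1951).

The argument also extends the characterization to coarse correlated equilibria. Finally, it gives the robustness result of LSV (section \ref{sec:gen}) and their $n$-player results (section \ref{sec:gen} and the appendix).\\

\emph{Notations and definitions}: games are finite and have $n\geq2$ players. Player $i$ has strategy set $S_i$ and payoff function $u_i$ on $S=\prod_i S_i$. A distribution $\mu$ on $S$ is a \emph{correlated equilibrium} (CE; Aumann, 1974) if, when $s$ is drawn from $\mu$,
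\begin{equation}\label{eq:ce}
\E\,u_i(s)\ \geq\ \E\,u_i(\phi(s_i),s_{-i})\qquad\text{for all $i$ and all }\phi:S_i\to S_i .
\end{equation}
Equivalently, a player who is told his component of $s$ finds it optimal to play it. The Nash equilibria (NE) are the CE with independent components. If (\ref{eq:ce}) is required only for constant maps $\phi$, then $\mu$ is a \emph{coarse correlated equilibrium} (Moulin and Vial, 1978). We write $NEP(G)\subset CEP(G)\subset CCEP(G)$ for the three sets of expected payoff vectors of a game $G$. A \emph{polytope} is the convex hull of a nonempty finite set. The sets $CEP(G)$ and $CCEP(G)$ are polytopes, since they are nonempty linear images of subsets of a simplex defined by finitely many weak linear inequalities. A \emph{rectangle} is a set $[a,b]\times[c,d]$ with $a\leq b$ and $c\leq d$.

\section{Main results}\label{sec:main}

Let $U$ be a nonempty finite union of rectangles and let $P\subset\R^2$ be a polytope containing $U$. We define a game $\Gamma$ in which both players have the same strategies. These are divided into disjoint blocks, and each strategy $s$ carries a label $(x_s,y_s)\in\R^2$.
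\begin{itemize}
\item Each rectangle $[a,b]\times[c,d]$ in the union gives a \emph{pair}: two strategies, labelled $(a,c)$ and $(b,d)$.
\item Each vertex $v$ of $P$ gives a \emph{triple}: three strategies, all labelled $v$, which \emph{beat} one another cyclically as in Rock-Paper-Scissors.
\end{itemize}
Fix one strategy $o$ belonging to a pair, and define the \emph{score} of $s$ against $t$ by
\[
g(s,t)=\begin{cases}
\phantom{-}1&\text{if $s$ beats $t$,}\\
\phantom{-}0&\text{if $s=o$, or if $s$ and $t$ lie in the same pair (possibly $s=t$),}\\
-1&\text{otherwise.}
\end{cases}
\]
When player 1 plays $s$ and player 2 plays $t$, the payoffs are
\begin{equation}\label{eq:game}
u_1(s,t)=g(s,t)+x_t,\qquad u_2(s,t)=g(t,s)+y_s .
\end{equation}
A player has no influence on the label term in his own payoff, so only the scores matter for incentives. For two pairs and one triple, with $o$ listed first, the scores are
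\[
g=\left(\begin{array}{rr|rr|rrr}
0&0&0&0&0&0&0\\
0&0&-1&-1&-1&-1&-1\\ \hline
-1&-1&0&0&-1&-1&-1\\
-1&-1&0&0&-1&-1&-1\\ \hline
-1&-1&-1&-1&-1&1&-1\\
-1&-1&-1&-1&-1&-1&1\\
-1&-1&-1&-1&1&-1&-1
\end{array}\right).
\]
Let $Z$ be the set of cells $(s,t)$ such that $s$ and $t$ lie in the same pair or one of them beats the other.

\begin{lemma}\label{lm:key}
Every CE of $\Gamma$ is concentrated on $Z$ and gives both players expected score $0$. Its payoff is therefore $\E(x_t,y_s)$.
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:key}
g(s,t)+g(t,s)\leq0,\quad\text{with equality exactly on $Z$.}
\end{equation}
Indeed, on $Z$ the two scores are $0$ and $0$, or $1$ and $-1$. Off $Z$ neither score is $1$, and both could be $0$ only if $s=t=o$, which is a cell of $Z$. Since a player can score $0$ by always playing $o$, both expected scores are nonnegative in a CE. By (\ref{eq:key}), both are $0$ and $Z$ has probability one.
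\end{proof}

\begin{proposition}\label{prop:cor}
$CEP(\Gamma)=P$.
\end{proposition}
\begin{proof}
On $Z$, the point $(x_t,y_s)$ is a corner of one of the rectangles or a vertex of $P$. So $CEP(\Gamma)\subset P$ by lemma \ref{lm:key}.

Conversely, draw $(s,t)$ uniformly from the six off-diagonal cells of the triple of a vertex $v$. A player who is told a strategy faces the other two members of the triple with equal probability. Obeying scores $0$ on average, and so does $o$. Any other strategy beats at most one of the two and scores $-1$ against the other. So this is a CE, with payoff $v$. By convexity, $P\subset CEP(\Gamma)$.
\end{proof}

\begin{proposition}\label{prop:nash}
$NEP(\Gamma)=U$.
\end{proposition}
\begin{proof}
Nothing beats a member of a pair, so any two mixed strategies supported in the same pair form a NE, with scores $0$. Player 2's mixture places $\E x_t$ anywhere in $[a,b]$, and player 1's places $\E y_s$ anywhere in $[c,d]$. The payoffs of these equilibria thus fill exactly the rectangle of the pair.

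There is no other NE. By lemma \ref{lm:key}, the product of the two supports of a NE lies in $Z$, so both supports lie in one block. If this block were a triple, the supports would be disjoint, and one of them would be a single strategy. By beating it, the other player would score $1$ instead of $0$.
\end{proof}

This proves the ``if'' part of the characterization (LSV, proposition 2 and corollary 5). The ``only if'' part follows from the usual decomposition of the set of NE into products of polytopes (see Jansen, 1981), which we include for completeness.

\begin{theorem}[Lehrer, Solan and Viossat]\label{thm:main}
Let $U,P\subset\R^2$. There is a bimatrix game $G$ with $NEP(G)=U$ and $CEP(G)=P$ if and only if $U$ is a nonempty finite union of rectangles and $P$ is a polytope containing $U$.
\end{theorem}
\begin{proof}
For sufficiency, take $G=\Gamma$. For necessity, $NEP(G)$ is nonempty by Nash's theorem and lies in the polytope $CEP(G)$. Given nonempty $I\subset S_1$ and $J\subset S_2$, let $X$ be the set of mixed strategies supported in $I$ to which every element of $J$ is a best reply. Let $Y$ be the set of those supported in $J$ to which every element of $I$ is a best reply. These sets are compact and convex, and the set of NE is the union of the finitely many products $X\times Y$. Fix $i\in I$ and $j\in J$. The payoff of $(\sigma,\tau)\in X\times Y$ is $(u_1(i,\tau),u_2(\sigma,j))$. So the payoffs of a nonempty product form the rectangle $u_1(i,Y)\times u_2(X,j)$.
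\end{proof}

The proof of theorem \ref{thm:main} is now complete. Since lemma \ref{lm:key} used only a constant deviation, a third set can be prescribed with little extra work.

\begin{proposition}\label{prop:coarse}
Let $U$ be a nonempty finite union of rectangles and let $P,Q\subset\R^2$ be polytopes with $U\subset P\subset Q$. Then some bimatrix game $G$ has $NEP(G)=U$, $CEP(G)=P$ and $CCEP(G)=Q$.
\end{proposition}
\begin{proof}
For each vertex $w$ of $Q$, add to $\Gamma$ a block $\{e,f\}$ of a third kind, in which both labels are $w$ and $e$ beats $f$. Define $g$, the payoffs and $Z$ by the same rules. The proof of lemma \ref{lm:key} applies to every coarse correlated equilibrium of this game $G$, so $CCEP(G)\subset Q$. The uniform distribution on $\{(e,f),(f,e)\}$ gives expected scores $0$. No fixed strategy does better, since every strategy other than $o$ scores $-1$ against $e$. Hence $w\in CCEP(G)$, and $CCEP(G)=Q$.

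In a CE, a player told $f$ would face $e$ for sure and would prefer $o$. So no CE of $G$ uses a new block. New strategies score $-1$ against the old ones, so they are never profitable deviations either. Thus $G$ and $\Gamma$ have the same CE and the same NE.
\end{proof}

With more than two players, the possible Nash payoff sets are much richer: Vigeral (preprint) shows that they are all the nonempty compact semi-algebraic sets. The following result of LSV (their proposition 4) holds for every $n$. The appendix derives it from the same inequality.

\begin{proposition}\label{prop:n}
If $G$ is an $n$-player game and $P\subset\R^n$ is a polytope containing $CEP(G)$, then some $n$-player game $G'$ has $NEP(G')=NEP(G)$ and $CEP(G')=P$.
\end{proposition}

\section{Genericity}\label{sec:gen}

The game $\Gamma$ relies on ties between payoffs. When $U$ is finite, LSV obtain a robust statement (their proposition 6) by making the relevant equilibria strict and then using upper semi-continuity. We follow their plan; here it suffices to add a small bonus on $Z$.

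Distances between payoff vectors, and between games with the same strategy sets, are taken in the maximum norm. Two sets are \emph{$\epsilon$-close} if each point of either is at distance less than $\epsilon$ from some point of the other.

\begin{proposition}\label{prop:gen}
Let $U\subset\R^n$ be finite and nonempty, and let $P\subset\R^n$ be a polytope containing $U$. There is an $n$-player game $\Gamma_0$ with $NEP(\Gamma_0)=U$ and $CEP(\Gamma_0)=P$. Moreover, for each $\epsilon>0$ there is a nonempty open set of $n$-player games $G$ such that $NEP(G)$ is $\epsilon$-close to $U$ and $CEP(G)$ is $\epsilon$-close to $P$.
\end{proposition}
\begin{proof}
Use the construction of section \ref{sec:main} with labels in $\R^n$, and with one singleton block for each point of $U$ in place of the pairs. Players 1 and 2 are paid as in (\ref{eq:game}), using the first two coordinates of the labels. Each player $k\geq3$ has a single strategy and receives the $k$th coordinate of the label of player 1's strategy. Call this game $\Gamma_0$. On $Z$ the two labels coincide, so the proof of lemma \ref{lm:key} shows that the payoff of a CE is the expected common label. The proofs of propositions \ref{prop:cor} and \ref{prop:nash} then give $CEP(\Gamma_0)=P$ and $NEP(\Gamma_0)=U$.

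For $\alpha>0$, let $\Gamma_\alpha$ be obtained by adding $\alpha$ to both scores in every cell of $Z$. For a block $B$, let $\mu_B$ be the uniform distribution on $Z\cap(B\times B)$. Under $\mu_B$, given any recommendation, obeying scores $\alpha$ on average in $\Gamma_\alpha$. Another member of $B$, if there is one, scores at most $\frac12(-1+1+\alpha)=\alpha/2$, and a strategy outside $B$ scores at most $0$.

Hence, in every game $G$ at distance less than $\alpha/4$ from $\Gamma_\alpha$, each $\mu_B$ is a CE, and it is a pure NE if $B$ is a singleton. Its payoff is within $2\alpha$ of the label of $B$. So each point of $U$ is within $2\alpha$ of $NEP(G)$ and, by convexity, each point of $P$ is within $2\alpha$ of $CEP(G)$.

In the other direction, a limit of NE (resp.\ CE) of games converging to $\Gamma_0$ is a NE (resp.\ CE) of $\Gamma_0$. By compactness, there is $\delta>0$ such that, in every game within $\delta$ of $\Gamma_0$, all NE payoffs are at distance less than $\epsilon$ from $U$ and all CE payoffs are at distance less than $\epsilon$ from $P$. If $2\alpha<\min(\epsilon,\delta)$, the open ball of radius $\alpha/4$ around $\Gamma_\alpha$ has the required properties.
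\end{proof}

Taking for $U$ the set of vertices of $P$, the game $\Gamma_0$ also gives proposition 1 of LSV: in some $n$-player game, $P$ is both the set of CE payoffs and the convex hull of the NE payoffs.

\appendix
\section{Proof of proposition \ref{prop:n}}

Give players 1 and 2, in addition to their \emph{old} strategies in $G$, one triple of \emph{new} strategies for each vertex of $P$. Let $\ell(t)\in\R^n$ be the vertex attached to a new strategy $t$. Fix old strategies $o_1\in S_1$ and $o_2\in S_2$. For $\{i,j\}=\{1,2\}$, the payoff of player $i$ in $G'$ is $h(s_i,s_j)+b_i(s)$, where the score $h$ and the term $b_i$ are given by
\begin{align*}
h(s_i,s_j)&=\begin{cases}
\phantom{-}1&\text{if $s_i$ beats $s_j$,}\\
\phantom{-}0&\text{if $s_i$ is old,}\\
-1&\text{otherwise,}
\end{cases}\\
b_i(s)&=\begin{cases}
\ell_i(s_j)&\text{if $s_j$ is new,}\\
u_i(s)&\text{if $s_j$ and $s_i$ are old,}\\
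u_i(o_i,s_{-i})&\text{if $s_j$ is old and $s_i$ is new.}
\end{cases}
\end{align*}
A player $k\geq3$ receives $u_k(s)$ if $s_1$ and $s_2$ are old, $\ell_k(s_1)$ if $s_1$ is new, and $0$ otherwise.

Let $S$ be the set of profiles of $G$, and let $D$ be the set of profiles in which one of $s_1,s_2$ beats the other. Then $h(s_1,s_2)+h(s_2,s_1)\leq0$, with equality exactly on $S\cup D$. Player $i\in\{1,2\}$ can score $0$ without changing $b_i$, by playing $o_i$ whenever he is told a new strategy. As in lemma \ref{lm:key}, every CE $\mu$ of $G'$ is therefore concentrated on $S\cup D$ and gives expected scores $0$. Its payoff is
\[
\sum_{s\in S}\mu(s)\,(u_1(s),\dots,u_n(s))+\sum_{s\in D}\mu(s)\,\ell(s_1).
\]
If $\mu(S)>0$, then $\mu$ conditioned on $S$ is a CE of $G$. Indeed, player 1 or 2, when told an old strategy, knows that the profile is in $S$, and the other players cannot affect their payoffs on $D$. Since $CEP(G)\subset P$, it follows that $CEP(G')\subset P$.

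Conversely, let players 1 and 2 use the six-cell distribution on the triple of a vertex $v$, and let the others play fixed strategies. No unilateral deviation changes the deviator's term $b_i=v_i$, or his payoff $v_k$ if he is a player $k\geq3$. As in proposition \ref{prop:cor}, none improves a score. So $v\in CEP(G')$, and $CEP(G')=P$.

The support of a NE of $G'$ is a product set contained in $S\cup D$, hence contained in $S$ or in $D$. In the second case, the supports of players 1 and 2 are disjoint subsets of one triple, which is impossible as in proposition \ref{prop:nash}. So every NE of $G'$ is a NE of $G$. Conversely, every NE of $G$ is a NE of $G'$, because against old strategies a new strategy of player $i$ pays $1$ less than $o_i$. The two games agree on $S$, so $NEP(G')=NEP(G)$.\ \rule{0.5em}{0.5em}

\end{document}
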